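# Auxiliary Names and Fixpoint Alternation in Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

The description logic $\mu\mathcal{ALCQ}$ of De Giacomo and Lenzerini lets the descriptive, least fixpoint and greatest fixpoint semantics be used in one TBox, and lets fixpoints be nested. An auxiliary name, read under the descriptive semantics, can sometimes replace a fixpoint. We ask how much alternation between least and greatest fixpoints can be removed in this way, if the models must be preserved on the original symbols and over the same domain. We answer the question for the eight logics obtained from $\mu\mathcal{ALC}$ by adding qualified number restrictions ($\mathcal Q$), inverse roles ($\mathcal I$) and role inclusions ($\mathcal H$). In the four logics without role inclusions, and in $\mu\mathcal{ALCHQ}$, no bound on alternation suffices. For every $n\ge1$, some TBox of level $\Sigma_n$ has no rewriting of level $\Pi_n$, whatever auxiliary concepts and roles are used, and even if only finite interpretations are considered. This strengthens the alternation hierarchy theorem for the modal mu-calculus. In the other three logics every TBox has a rewriting of level $\Sigma_2$, and this level is optimal.

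## 1. Introduction

The author of a knowledge base or of a database schema is usually free to introduce names that have no counterpart in the data. When such a name is defined without recursion, it is only an abbreviation. When it occurs in recursive assertions that are read as constraints, it does more: the data are acceptable if *some* extension of the name satisfies the constraints. An auxiliary name thus acts as an existential second-order quantifier.

De Giacomo and Lenzerini (1997) proposed that this reading of recursion, called the *descriptive semantics*, should coexist with the least and greatest fixpoint readings. In their logic $\mu\mathcal{ALCQ}$, assertions are read descriptively, and concepts may contain nested fixpoint constructs. They illustrate nesting with a hereditary disease on the planet Plonk, and they give it as one reason why their logic is more expressive than that of Schild (1994).

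In this paper we ask whether the first of these features makes the second superfluous. Once auxiliary names are available, is unbounded alternation of fixpoints still needed?

The alternation hierarchy of the modal mu-calculus is strict (Bradfield, 1998; Lenzi, 1996), even on binary trees (Arnold, 1999), but this does not answer the question. On binary trees with distinguished left and right successors, auxiliary concept names can store a run of a nondeterministic parity automaton. Checking the run requires only least fixpoints around greatest ones, that is, level $\Sigma_2$. So on these trees auxiliary names make the hierarchy collapse.

We show that over arbitrary interpretations, and over finite ones, the answer depends on the constructs of the logic.

| Logic | Alternation needed when auxiliary names are allowed |
|---|---|
| $\mu\mathcal{ALC}$, $\mu\mathcal{ALCQ}$, $\mu\mathcal{ALCI}$, $\mu\mathcal{ALCQI}$ | unbounded |
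| $\mu\mathcal{ALCH}$, $\mu\mathcal{ALCHI}$ | exactly $\Sigma_2$ |
| $\mu\mathcal{ALCHQ}$ | unbounded |
| $\mu\mathcal{ALCHQI}$ | exactly $\Sigma_2$ |

Thus, starting from $\mu\mathcal{ALC}$, role inclusions make the hierarchy collapse, number restrictions restore it, and inverse roles make it collapse again. The Plonk example turns out to need level $\Sigma_2$ in all eight logics.

Section 2 recalls the logics and their evaluation games. Section 3 defines rewritings and states the main theorem. Section 4 proves the results on unbounded alternation, without using the classical hierarchy theorem. Section 5 proves the collapse and its optimality. Section 6 discusses related work and open problems.

## 2. Preliminaries

We fix notation and state the known results that we use.

### 2.1 Description Logics

We write concepts in negation normal form:

$$C ::= \top\mid\bot\mid A\mid\neg A\mid C_1\sqcap C_2\mid C_1\sqcup C_2\mid\langle m,r\rangle C\mid[m,r]C\mid X\mid\mu X.C\mid\nu X.C .$$

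Here $\langle m,r\rangle C$ stands for $(\ge m\,r.C)$, and $[m,r]C$ stands for $(\le m\,r.\neg C)$. The latter says that all but at most $m$ of the $r$-successors satisfy $C$. Thus $\exists r.C=\langle1,r\rangle C$ and $\forall r.C=[0,r]C$. The semantics is that of (De Giacomo & Lenzerini, 1997). We write $r(x)$ for the set of $r$-successors of an individual $x$.

In $\mu\mathcal{ALC}$, roles are atomic and only $\exists$ and $\forall$ are allowed. The letter $\mathcal Q$ allows arbitrary numbers $m$. The letter $\mathcal I$ allows inverses $R^-$ of atomic roles.

A *TBox* $\mathcal K$ is a finite set of inclusions $C\sqsubseteq D$ between closed concepts. The letter $\mathcal H$ also allows inclusions $r\sqsubseteq r'$ between roles. Let $C_{\mathcal K}$ be the negation normal form of the conjunction of all $\neg C\sqcup D$ with $C\sqsubseteq D$ in $\mathcal K$. An interpretation is a model of $\mathcal K$ iff it satisfies the role inclusions and $C_{\mathcal K}$ holds at every individual.

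### 2.2 Fixpoints and Games

A *priority assignment* gives each bound variable of a concept a positive integer, odd for $\mu$ and even for $\nu$. Whenever $X$ is free in a subconcept $\mu Y.D$ or $\nu Y.D$, the priority of $X$ must be at least that of $Y$.

A concept has *level* $\Sigma_n$ (respectively $\Pi_n$) if it has a priority assignment within an interval of $n$ integers whose greatest member is odd (respectively even). Level $\Sigma_0=\Pi_0$ consists of the concepts without fixpoints. These are the usual alternation classes, and $\Sigma_n\cup\Pi_n\subseteq\Sigma_{n+1}\cap\Pi_{n+1}$. Alternation-free concepts have level $\Pi_2$. The level of a TBox $\mathcal K$ is that of $C_{\mathcal K}$.

A *system* is a finite set $Q$ of states. Each state $q$ has a positive priority $\Omega(q)$ and an equation whose right-hand side is one of

$$\top,\quad\bot,\quad A,\quad\neg A,\quad q'\sqcap q'',\quad q'\sqcup q'',\quad\langle m,r\rangle q',\quad[m,r]q' .$$

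Given an interpretation, Eve and Adam play on positions $(x,q)$, where $x$ is an individual. At each position Eve chooses a *support*, and Adam chooses the next position from it. The supports are as follows.

- For $\top$, $\bot$, $A$, $\neg A$: the empty set if the concept holds at $x$, and none otherwise.
- For $q'\sqcap q''$: the set $\{(x,q'),(x,q'')\}$.
- For $q'\sqcup q''$: the sets $\{(x,q')\}$ and $\{(x,q'')\}$.
- For $\langle m,r\rangle q'$: the sets $Y\times\{q'\}$ where $Y\subseteq r(x)$ has $m$ elements.
- For $[m,r]q'$: the sets $Y\times\{q'\}$ where $Y\subseteq r(x)$ *omits* at most $m$ elements of $r(x)$.

A player who cannot move loses. A bounded infinite sequence of numbers is *even* if the greatest number occurring infinitely often is even, and *odd* otherwise. Eve wins an infinite play iff its sequence of priorities is even. The state $q$ denotes the set of all $x$ such that Eve wins from $(x,q)$.

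Given an odd number $\kappa$, a *rank* is a tuple $\alpha=(\alpha_\kappa,\alpha_{\kappa-2},\dots,\alpha_1)$ of ordinals. Tuples are compared lexicographically, and $\alpha|p$ is the prefix formed by the coordinates with index at least $p$. For $p\ge1$ we write

$$\beta\rhd_p\alpha\quad\text{iff}\quad\beta|p\ge\alpha|p,\text{ with strict inequality if }p\text{ is odd}.$$

We let $\rhd_0$ be equality. By well-foundedness, if $\alpha^0\rhd_{p_0}\alpha^1\rhd_{p_1}\cdots$, then the sequence $p_0,p_1,\dots$ is even.

**Theorem 1 (known)**

1. *Every closed concept with priorities in a given nonempty interval is equivalent to a state of a system with priorities in that interval, and conversely. Concepts without fixpoints correspond to systems without cyclic dependencies. The translations introduce no new operators $\langle m,r\rangle$ or $[m,r]$.*
2. *Let $Z$ be the set of positions won by Eve, and let the odd number $\kappa$ bound the priorities. Each $z\in Z$ can be given a support $F(z)\subseteq Z$ and a rank $\mathrm{sig}(z)$ so that $\mathrm{sig}(z)\rhd_{p}\mathrm{sig}(z')$ for all $z'\in F(z)$, where $p$ is the priority of $z$.*

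For the first part see (Arnold & Niwiński, 2001; Kupke, Marti, & Venema, 2020). It uses only the monotonicity of the modal operators, and so it covers number restrictions and inverses. The second part is positional determinacy, stated with signatures (Streett & Emerson, 1989; Emerson & Jutla, 1991).

We call the graph on $Z$ with edges from each $z$ to the members of $F(z)$ a *strategy graph*. Every infinite path in it has an even sequence of priorities. The *weight* of a nonempty finite path is the greatest priority on it, not counting the last node.

## 3. Auxiliary Names in Place of Fixpoints

Consider the assertion that every input is a stream:

$$input\sqsubseteq\nu X.\,node\sqcap(\le1\,succ.\top)\sqcap\exists succ.X .$$

With a new name $B$, the same constraint can be imposed without a fixpoint:

$$input\sqsubseteq B,\qquad B\sqsubseteq node\sqcap(\le1\,succ.\top)\sqcap\exists succ.B .$$

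In general, we call $\mathcal K'$ a *rewriting* of $\mathcal K$ if the following holds for every interpretation of the symbols of $\mathcal K$: it is a model of $\mathcal K$ iff it can be expanded, over the same domain, to a model of $\mathcal K'$. The additional symbols may be concept names and role names. This is model-conservative rewritability (Konev, Lutz, Wolter, & Zakharyaschev, 2016; see also Baader, 1996). If the condition is required only of finite interpretations, we speak of a *finite rewriting*. Every rewriting is a finite rewriting.

The stream example is an instance of a familiar observation.

**Theorem 2** *In each of the eight logics, every TBox of level $\Pi_{n+1}$ has a rewriting of level $\Sigma_n$.*

**Proof** Take a system whose priorities lie in an interval of $n+1$ integers with even maximum $k$, and in which a state $q_0$ is equivalent to $C_{\mathcal K}$. For each state $q$ of priority $k$, replace its occurrences on right-hand sides by a state for a new concept name $A_q$. The states of priority $k$ now lie on no cycle, so this priority is no longer needed. Keep the role inclusions, and assert $\top\sqsubseteq q_0$ and all $A_q\sqsubseteq q$.

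A model of $\mathcal K$ is expanded by giving $A_q$ the original denotation of $q$. Conversely, in a model of the new TBox, Eve follows a winning strategy of the modified game. Whenever it ends in $A_q$ at $x$, she starts again at $(x,q)$. A play with infinitely many restarts meets priority $k$ infinitely often, so she wins it too. □

It is less clear what happens to inner fixpoints. The Plonk TBox $\mathcal K_{foo}$ of De Giacomo and Lenzerini consists of $latent\sqsubseteq\neg visible$ and

$$
\begin{aligned}
foo\_hp\equiv\nu X.\mu Y.\big(&(visible\sqcap(\exists child.Y\sqcup\forall child.\bot))\\
&\sqcup(latent\sqcap\forall child.(visible\sqcap X))\big).
\end{aligned}
$$

The equivalence uses the nested concept both positively and negatively. So $\mathcal K_{foo}$ has level $\Pi_3$, and Theorem 2 gives it a rewriting of level $\Sigma_2$. Our main theorem says how much further one can go, in this example and in general.

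**Theorem 3**

1. *In each of $\mu\mathcal{ALC}$, $\mu\mathcal{ALCQ}$, $\mu\mathcal{ALCI}$, $\mu\mathcal{ALCQI}$ and $\mu\mathcal{ALCHQ}$, for every $n\ge1$, some TBox of level $\Sigma_n$ has no finite rewriting of level $\Pi_n$ in that logic.*
2. *In each of $\mu\mathcal{ALCH}$, $\mu\mathcal{ALCHI}$ and $\mu\mathcal{ALCHQI}$, every TBox has a rewriting of level $\Sigma_2$ in that logic.*
3. *$\mathcal K_{foo}$ has no finite rewriting of level $\Pi_2$ in any of the eight logics.*

Part 1 follows from Theorems 7 and 8 below. Parts 2 and 3 are Theorems 9 and 10.

## 4. Logics That Need Unbounded Alternation

Fix $n\ge1$ and put $P=\{n,\dots,2n-1\}$. Let $\sigma_p$ be $\mu$ for odd $p$ and $\nu$ for even $p$. We use a role $S$ and roles $R_p$ for $p\in P$. Define two TBoxes of level $\Sigma_n$:

$$
\begin{aligned}
\mathcal K_n:&\quad\top\sqsubseteq\sigma_{2n-1}X_{2n-1}\cdots\sigma_nX_n.\ \mathop{\sqcap}_{p\in P}\forall R_p.\exists S.X_p,\\
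\mathcal K_n^{\le}:&\quad\top\sqsubseteq\sigma_{2n-1}X_{2n-1}\cdots\sigma_nX_n.\ \mathop{\sqcap}_{p\in P}\forall R_p.[1,S]X_p.
\end{aligned}
$$

Each TBox says that Eve wins a parity game from every individual. Adam moves along some $R_p$. Then, for $\mathcal K_n$, Eve moves along $S$. For $\mathcal K_n^\le$, she omits at most one $S$-successor and Adam moves to one of the rest. She wins an infinite play iff the sequence of indices $p$ is even.

Suppose that one of these TBoxes has a finite rewriting $\mathcal K'$ of level $\Pi_n$. We represent $C_{\mathcal K'}$ by a state $q_0$ of a system $Q$ with priorities in $\{n+1,\dots,2n\}$. Let $M\ge1$ bound the numbers $m$ in its equations.

We shall expand a large model of the original TBox to a model of $\mathcal K'$, and find a part of it on which Eve's strategy behaves uniformly. We shall then join copies of this model so that $\mathcal K'$ remains true and the original TBox becomes false.

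### 4.1 Ranks, Schemes and Machines

Let $\Lambda_N$ be the set of ranks $(\alpha_{2n-1},\dots,\alpha_3,\alpha_1)$ with entries in $\{0,\dots,N-1\}$. An *embedding* $\Lambda_L\to\Lambda_N$ is a map that preserves equality and strict order between prefixes of every length. It therefore preserves $\ge$ and every $\rhd_p$.

**Lemma 4** *For every colouring of $\Lambda_{fL}$ with $f$ colours, some embedding $\Lambda_L\to\Lambda_{fL}$ has a monochromatic image.*

**Proof** We use induction on the number of coordinates, the case of no coordinates being trivial. For each of the $fL$ values of the first coordinate, choose a monochromatic embedding of the remaining coordinates. At least $L$ values yield the same colour. Use $L$ of these in increasing order. □

A *scheme* is a nonempty finite set of vertices with a set of edges $(u,p,j,u')$. Such an edge goes from $u$ to $u'$, and has a *label* $p\in\{0\}\cup P\cup\{2n\}$ and a *priority* $j\in\{n+1,\dots,2n\}$. The scheme is *sound* if every infinite walk with an even sequence of labels has an even sequence of priorities.

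An *$L$-realization* of a scheme in a strategy graph $\Gamma$ assigns a set $\Gamma(u,\alpha)$ of nodes to each vertex $u$ and each $\alpha\in\Lambda_L$. It must satisfy the following condition:

> If $(u,p,j,u')$ is an edge and $\alpha\rhd_p\alpha'$, then $\Gamma(u,\alpha)$ is nonempty, and each of its nodes has a path of weight $j$ to a node of $\Gamma(u',\alpha')$.

**Lemma 5** *For every $s$ there is $L\ge2$, depending only on $s$ and $n$, such that every scheme with at most $s$ vertices and an $L$-realization is sound.*

**Proof** Take an infinite walk with an even sequence of labels. The edges it uses infinitely often form a strongly connected graph. So some closed walk uses exactly these edges and has length less than a bound $L$ that depends only on $s$ and $n$. Repeat this closed walk forever, and let $p_0,p_1,\dots$ be its labels.

For odd $o$, let $\alpha^k_o$ count the occurrences of $o$ in $p_k,p_{k+1},\dots$ before the first label greater than $o$. The greatest label is even, so $\alpha^k_o<L$. By construction, $\alpha^k\rhd_{p_k}\alpha^{k+1}$. The realization now lifts the walk to an infinite path of $\Gamma$, with the same greatest priority occurring infinitely often. That priority must be even. □

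The next lemma is the diagonal step. A *machine* is a nonempty finite set $V$ with a map $\lambda:V\to P$ and a successor $v\cdot c\in V$ for each $v\in V$ and each bit $c\in\{0,1\}$. It is *odd* if the sequence of $\lambda$-values along every infinite run is odd.

A *pursuit* is an infinite walk in a scheme, in which each visited vertex is accompanied by a pair $(v,c)\in V\times\{0,1\}$. The first pair is arbitrary, and the pairs evolve as follows.

- An edge with label $0$ leaves the pair unchanged.
- An edge with label in $P$ must have label $\lambda(v)$. The next pair is $(v\cdot c,c')$, where Eve chooses $c'$.
- After an edge with label $2n$, the next pair is arbitrary.

A *rule* determines Eve's choice from the pursuit so far, including the edge just taken.

**Lemma 6** *For every sound scheme there are an odd machine and a rule such that every pursuit following the rule has an even sequence of priorities.*

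**Proof** Choose $\ell\ge1$ and a surjection from $\{0,1\}^\ell$ onto the pairs $(u,p)$, where $u$ is a vertex and $p\in P$. We say that a word *codes* its image. A *$p$-stretch* is a finite walk with $\ell$ edges of label $p$ and all other edges of label $0$. Its weight is its greatest priority.

*The machine.* Its states are the tuples $(u,p,p',w)$, where $u$ is a vertex, $p,p'\in P$, and $w$ is a binary word shorter than $\ell$. The $\lambda$-value of this state is $p'$. If $|wc|<\ell$, the successor under $c$ is $(u,p,p',wc)$. Otherwise $wc$ codes some $(u',p'')$, and we test whether there is a $p$-stretch of weight $p''+1$ from $u$ to $u'$. The successor is

$$(u',p',p'',\varepsilon)\ \text{ if the test succeeds},\qquad(u',p',2n-1,\varepsilon)\ \text{ if it fails}.$$

*The machine is odd.* An infinite run passes, every $\ell$ steps, through states $(u_k,p_k,p_{k+1},\varepsilon)$. If infinitely many tests fail, then $2n-1$ occurs infinitely often and the run is odd. Otherwise, for all large $k$, there is a $p_k$-stretch of weight $p_{k+2}+1$ from $u_k$ to $u_{k+1}$. Concatenate these stretches. In the resulting walk, the greatest recurring priority exceeds the greatest recurring label by one. By soundness, that label cannot be even.

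*The rule.* Eve disregards everything up to the last edge of label $2n$. A *block* starts whenever an edge with label in $P$ leads to a machine state with $w=\varepsilon$, and it lasts until the next block starts. Eve chooses $\ell$ bits per block, the first of them at its start. Suppose that block $k\ge1$ is a $p_k$-stretch of weight $j_k$ from $u_k$ to $u_{k+1}$. Then in block $k+1$ she spells a code of $(u_{k+1},j_k-1)$. Her earlier choices are arbitrary.

Consider a pursuit that follows this rule. If label $2n$ occurs infinitely often, or if eventually all labels are $0$, soundness gives the claim. Otherwise the pursuit ends with infinitely many consecutive blocks.

For $k\ge2$, block $k+1$ starts in the state $(u_k,p_k,p_{k+1},\varepsilon)$. Indeed, the first component is taken from the word spelled in block $k$, whether or not the test succeeds. The test at the end of block $k+1$ therefore succeeds, with block $k$ as its witness. So $j_k=p_{k+2}+1$. The sequence $(p_k)$ is odd because the machine is odd, and hence $(j_k)$ is even. □

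Finally, the *summary* of an individual $x$ in a strategy graph $\Gamma$ consists of:

- the states $q$ such that $(x,q)$ is a node of $\Gamma$;
- the triples $(q,j,q')$ such that $\Gamma$ has a path of weight $j$ from $(x,q)$ to $(x,q')$.

The number $t$ of possible summaries depends only on $Q$ and $n$.

### 4.2 Rewriting in $\mu\mathcal{ALCQI}$

**Theorem 7** *The $\mu\mathcal{ALC}$ TBox $\mathcal K_n$ has no finite rewriting of level $\Pi_n$ in $\mu\mathcal{ALCQI}$.*

**Proof** Suppose that $\mathcal K'$ is such a rewriting. Take $L$ from Lemma 5 for $s=(t+1)|Q|$, and put

$$f=t\,2^{t|Q|},\qquad N=fL\big((M+1)t+1\big),\qquad D=N^n|Q|M+fM+1 .$$

*Step 1: a model.* Take individuals $a_\beta$ and $y_{\alpha,i}$, for $\alpha,\beta\in\Lambda_N$ and $0\le i<D$. Put

$$R_p=\{(a_\beta,y_{\alpha,i})\mid\beta\rhd_p\alpha\},\qquad S=\{(y_{\alpha,i},a_\beta)\mid\beta\ge\alpha\}.$$

This is a model of $\mathcal K_n$, since Eve can answer $y_{\alpha,i}$ with $a_\alpha$. Expand it to a model $\mathcal U$ of $\mathcal K'$, and let $\Gamma$ be a strategy graph for $Q$ on $\mathcal U$. It contains every position $(x,q_0)$.

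*Step 2: a uniform part.* The *profile* of $y=y_{\alpha,i}$ consists of its summary and a set of pairs $(q,\tau)$. The pair $(q,\tau)$ is included when $q=\langle m,S\rangle q'$ and $\Gamma$ has an edge from $(y,q)$ to some $(a_\beta,q')$ such that $a_\beta$ has summary $\tau$. There are at most $f$ profiles.

Call $y$ *needed* if it occurs in the chosen support of a node $(a_\beta,q)$ with $q=\langle m,S^-\rangle q'$. At most $N^n|Q|M$ individuals are needed. So, for each $\alpha$, more than $M$ of the unneeded $y_{\alpha,i}$ share a profile. Colour $\alpha$ with such a profile.

Divide the possible first coordinates into $(M+1)t+1$ intervals of length $fL$. For each summary, mark the $M+1$ greatest ranks $\beta$ such that $a_\beta$ has that summary, or all such ranks if there are fewer. Some interval contains the first coordinate of no marked rank. Call $a_\beta$ *inner* if the first coordinate of $\beta$ lies in this interval, and *high* if it lies above it. Then:

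$$\text{every inner individual shares its summary with more than }M\text{ high individuals.}\tag{1}$$

By Lemma 4, there is an embedding $h:\Lambda_L\to\Lambda_N$ whose image is monochromatic and has its first coordinates in this interval. Let $Y_\alpha$ be the set of unneeded individuals $y_{h(\alpha),i}$ that have the common profile. Then $|Y_\alpha|>M$. Moreover:

$$\text{if }a\text{ is high and }y\in Y_\alpha,\text{ then }(y,a)\in S\text{ and }(a,y)\in R_p\text{ for all }p\in P.\tag{2}$$

Fix $e$ in one of the sets $Y_\alpha$. Let $B$ be the set of its inner $S$-successors. This set is nonempty, and all other $S$-successors of $e$ are high.

*Step 3: a sound scheme.* The vertices are $[e,q]$ and $[b,q]$, for $q\in Q$ and $b\in B$. We identify $[b,q]$ with $[b',q]$ when $b,b'\in B$ have the same summary. Edges leave $[x,q]$ only if $(x,q)$ is a node of $\Gamma$. They are given by the following table.

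| Kind | Edge | Label | Priority | Condition |
|---|---|---|---|---|
| (a) | $[x,q]\to[x,q']$ | $0$ | $j$ | $(q,j,q')$ is in the summary of $x$ |
| (b) | $[e,q]\to[b,q']$ | $0$ | $\Omega(q)$ | $q=\langle m,S\rangle q'$ and $(e,q)\to(b,q')$ in $\Gamma$ |
| (c) | $[b,q]\to[e,q']$ | $p$ | $\Omega(q)$ | $q=[m,R_p]q'$ |
| (d) | $[b,q]\to[e,q']$ | $0$ | $\Omega(q)$ | $q=[m,S^-]q'$ |
| (e) | $[e,q]\to[b,q']$ | $2n$ | $\Omega(q)$ | $q=[m,S]q'$ or $q=[m,R_p^-]q'$ |

Let $\Gamma([e,q],\alpha)$ consist of the nodes $(y,q)$ with $y\in Y_\alpha$. Let $\Gamma([b,q],\alpha)$ consist of the nodes $(a_\beta,q)$ such that $\beta\ge h(\alpha)$ and $a_\beta$ has the summary of $b$. These sets are nonempty at sources of edges, by (1) and the equality of summaries. We check that they form an $L$-realization.

- (a) This follows from the equality of summaries.
- (b) Each $y\in Y_\alpha$ has the profile of $e$, and its $S$-successors have rank at least $h(\alpha)$.
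- (c) If $\beta\ge h(\alpha)$ and $\alpha\rhd_p\alpha'$, then $Y_{\alpha'}\subseteq R_p(a_\beta)$. The chosen support omits at most $M$ individuals, so it includes a member of $Y_{\alpha'}$.
- (d) The same argument applies, since $Y_\alpha\subseteq S^-(a_\beta)$.
- (e) By (1) and (2), the support includes a high individual with the summary of $b$. Its rank exceeds every $h(\alpha')$.

So the scheme is sound, by Lemma 5. Since $L\ge2$, each label $p$ admits some pair $\alpha\rhd_p\alpha'$. The realization therefore also shows that

$$\text{if an edge of the scheme enters }[x,q'],\text{ then }(x,q')\text{ is a node of }\Gamma.\tag{3}$$

Take the machine $V$ and the rule given by Lemma 6.

*Step 4: a new interpretation.* We form a finite interpretation $\mathcal J$ from disjoint copies of $\mathcal U$. Each copy has one distinguished individual, its *port*.

- For each $v\in V$, take a copy and delete its $S$-edges from $e$ to $B$. Its port $e_v$ is the copy of $e$.
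- For each $v\in V$, $c\in\{0,1\}$ and $b\in B$, take an unchanged copy. Its port $b_{v,c}$ is the copy of $b$.

Add all the edges

$$(e_v,b_{v,c})\in S,\qquad(b_{v,c},e_{v\cdot c})\in R_{\lambda(v)} .$$

The interpretation $\mathcal J$ violates $\mathcal K_n$. From $b_{v,c}$, Adam moves to $e_{v\cdot c}$. Eve must answer either with a port $b'_{v\cdot c,c'}$ or with a high individual of the same copy. In the second case Adam returns along $R_{2n-1}$, by (2). If this happens infinitely often, he wins. Otherwise his indices eventually follow a run of the odd machine, and again he wins.

*Step 5: $\mathcal J$ satisfies $\mathcal K'$.* Eve plays from any position $(x,q_0)$ and keeps a current bit, initially $0$. She uses the supports of $\Gamma$ in each copy, with two changes.

- At a state $[m,r]q'$, she drops the successors that were deleted and includes all new $r$-successors. This omits no additional individual.
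- At $e_v$ and a state $\langle m,S\rangle q'$, she replaces each $b\in B$ in the support by $b_{v,c}$, where $c$ is her current bit.

Supports for $\langle m,S^-\rangle q'$ survive the deletion because $e$ is not needed.

Every move between copies gives a scheme edge of one of the kinds (b)–(e). By (3), the play stays among copies of nodes of $\Gamma$, so Eve is never stuck. A nonempty segment between two such moves starts and ends at the same port, and gives an edge of kind (a). From its first move between copies onward, the play thus determines a walk in the scheme.

On entering $b_{v,c}$, Eve sets her bit to $c$. After a move of kind (c), she chooses a new bit by the rule. She does not otherwise change it. At $e_v$ and at $b_{v,c}$, accompany the walk by $v$ and the current bit.

Edges of kinds (a), (b) and (d) leave this pair unchanged. For (d), note that $e_v$ is the only new $S$-predecessor of $b_{v,c}$. An edge of kind (c) has label $\lambda(v)$ and leads to $e_{v\cdot c}$. Hence a play that changes copies infinitely often gives a pursuit that follows the rule, and Eve wins it by Lemma 6. Every other infinite play eventually follows a path of $\Gamma$, and she wins it as well.

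Thus $\mathcal J$ is a finite model of $\mathcal K'$ that violates $\mathcal K_n$, a contradiction. □

In particular, the concept in $\mathcal K_n$ is not equivalent to any concept of level $\Pi_n$. So Theorem 7 contains the hierarchy theorem for the modal mu-calculus, and also for its two-way graded extension over finite structures.

### 4.3 Rewriting in $\mu\mathcal{ALCHQ}$

With role inclusions, an auxiliary subrole of $S$ can record Eve's choices, and the preceding proof fails. A subrole can also record a successor that she omits. However, the logic has no construct for quantifying over precisely the remaining successors. The TBox $\mathcal K_n^\le$ exploits this.

**Theorem 8** *The $\mu\mathcal{ALCQ}$ TBox $\mathcal K_n^\le$ has no finite rewriting of level $\Pi_n$ in $\mu\mathcal{ALCHQ}$.*

**Proof** Suppose that $\mathcal K'$ is such a rewriting. Let $\sqsubseteq^*$ be the reflexive transitive closure of its role inclusions. Take $L$ from Lemma 5 for $s=2|Q|$. Put $f=t\,2^{|Q|}$, $N=tfL$ and $D=fM+1$.

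*Step 1: a model.* Take individuals $a_{\beta,i}$ and $y_{\alpha,a,i}$, where $\alpha,\beta\in\Lambda_N$, $0\le i<D$, and $a$ ranges over the individuals of the first kind. Put $(a_{\beta,i},y_{\alpha,a,i'})\in R_p$ iff $\beta\rhd_p\alpha$. The $S$-successors of $y_{\alpha,a,i}$ are $a$ and all the $a_{\alpha,i'}$. Eve wins by always omitting $a$, so this is a model of $\mathcal K_n^\le$. Expand it to a model $\mathcal U$ of $\mathcal K'$, with strategy graph $\Gamma$.

*Step 2: a uniform part.* Colour $\beta$ by a summary shared by more than $M$ of the $a_{\beta,i}$. Lemma 4 gives an embedding $g:\Lambda_{fL}\to\Lambda_N$ whose image has a single colour $\tau$. Fix an individual $b=a_{\beta,i}$ with summary $\tau$, where $\beta$ is the greatest rank in this image.

The profile of $y=y_{g(\alpha),b,i}$ now consists of its summary and the set of states $q$ such that $\Gamma$ has an edge from $(y,q)$ to a node on $b$. Colour $\alpha\in\Lambda_{fL}$ by a profile shared by more than $M$ of these individuals. Apply Lemma 4 again and compose with $g$. We obtain an embedding $h:\Lambda_L\to\Lambda_N$ and sets $Y_\alpha$ of more than $M$ individuals $y_{h(\alpha),b,i}$, all with the same profile. Fix $e$ in one of these sets.

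*Step 3: a sound scheme.* The vertices are $[e,q]$ and $[b,q]$. As before, edges leave $[x,q]$ only if $(x,q)$ is a node of $\Gamma$. We take the edges of kind (a), together with the following edges of priority $\Omega(q)$.

| Kind | Edge | Label | Condition |
|---|---|---|---|
| (b′) | $[e,q]\to[b,q']$ | $0$ | $q=[m,r]q'$ and $S\sqsubseteq^*r$ |
| (c′) | $[b,q]\to[e,q']$ | $p$ | $q=[m,r]q'$ and $R_p\sqsubseteq^*r$ |
| (e′) | $[e,q]\to[b,q']$ | $2n$ | $(e,q)\to(b,q')$ in $\Gamma$ |

Let $\Gamma([e,q],\alpha)$ consist of the nodes $(y,q)$ with $y\in Y_\alpha$. Let $\Gamma([b,q],\alpha)$ consist of the nodes $(a_{\beta,i},q)$ such that $\beta\ge h(\alpha)$ and $a_{\beta,i}$ has summary $\tau$.

This is an $L$-realization. Kinds (a) and (c′) are checked like (a) and (c) above. For (b′), each $y\in Y_\alpha$ has more than $M$ $r$-successors $a_{h(\alpha),i}$ with summary $\tau$, and one of them is in the support. For (e′), the equality of profiles gives an edge to $(b,q')$ itself, and the rank of $b$ is at least every $h(\alpha')$.

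So the scheme is sound and (3) holds. Take the machine and the rule from Lemma 6.

*Step 4: a new interpretation.* Take disjoint copies of $\mathcal U$ with ports $e_v$ and $b_{v,c}$. In the copy with port $e_v$, delete the pair $(e,b)$ from all roles. Then add:

- $(e_v,b_{v,0})$ to all roles that contained $(e,b)$;
- $(e_v,b_{v,1})$ to all $r$ with $S\sqsubseteq^*r$;
- $(b_{v,c},e_{v\cdot c})$ to all $r$ with $R_{\lambda(v)}\sqsubseteq^*r$.

The resulting interpretation $\mathcal J$ satisfies the role inclusions. It violates $\mathcal K_n^\le$, because at $e_v$ Eve cannot omit both $b_{v,0}$ and $b_{v,1}$. Adam can therefore keep the play on the ports, where it follows a run of the odd machine.

*Step 5: $\mathcal J$ satisfies $\mathcal K'$.* Only the ports have changed successors. At $b_{v,c}$ and a state $[m,r]q'$, Eve includes the new successor if it is an $r$-successor. The corresponding move is of kind (c′). At $e_v$ and a state $\langle m,r\rangle q'$ or $[m,r]q'$, she distinguishes three cases.

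- The original support includes $b$. She replaces $b$ by $b_{v,0}$. If the state is $[m,r]q'$ and $S\sqsubseteq^*r$, she also includes $b_{v,1}$. Moves to these ports are of kind (e′).
- The state is $[m,r]q'$ with $S\sqsubseteq^*r$, and the original support omits $b$. She includes $b_{v,c}$, where $c$ is her current bit, and omits $b_{v,1-c}$ in place of $b$. The new move is of kind (b′).
- Otherwise she keeps the support. For a state $[m,r]q'$, the port $b_{v,1}$ is then not an $r$-successor, and $b_{v,0}$ is an omitted successor exactly when $b$ was.

All these sets are supports. Eve updates her bit as in Theorem 7, with (c′) in place of (c). A play that changes copies infinitely often again gives a pursuit that follows the rule, and any other infinite play eventually follows $\Gamma$. Hence $\mathcal J$ is a finite model of $\mathcal K'$, a contradiction. □

## 5. Logics That Need One Alternation

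We turn to the three remaining logics. We first construct the rewriting, and then show that its level cannot be lowered.

### 5.1 Rewriting with Subroles

The idea is to record Eve's strategy in auxiliary symbols, and to check separately, for each odd $o$, that no play has $o$ as its greatest recurring priority.

A difficulty arises at states $[m,r]q'$ with $m\ge1$, which we call *omitting states*. There Eve might omit different successors in different checks. Inverse roles let us prevent this: if she fails to omit a recorded successor, Adam can move to it and back forever.

**Theorem 9** *In each of $\mu\mathcal{ALCH}$, $\mu\mathcal{ALCHI}$ and $\mu\mathcal{ALCHQI}$, every TBox has a rewriting of level $\Sigma_2$ in that logic.*

**Proof** Let the state $q_0$ of a system $Q$ be equivalent to $C_{\mathcal K}$. Let $\kappa$ be an odd bound on the priorities, and let $o$ range over the odd numbers up to $\kappa$. Introduce the following symbols and role inclusions:

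- a concept name $A_q$ for every state, and a concept name $L_q$ for every disjunctive state;
- a role name $T_q$ with $T_q\sqsubseteq r$, for every $q=\langle m,r\rangle q'$;
- role names $E_{q,o}$ with $E_{q,o}\sqsubseteq r$, for every omitting state $q=[m,r]q'$ and every $o\ge\Omega(q)$, together with $E_{q,o+2}\sqsubseteq E_{q,o}$ for $o<\kappa$.

The new system has states $X_{q,o}$ of priority 2, and states $X^+_{q,o}$ of priority 3 with equations $X^+_{q,o}=X_{q,o}$. Compound right-hand sides are split using further states of priority 2.

For $\Omega(q)\le o$ and an argument $q'$ of $q$, define a forward state and a backward state by

$$
(\overrightarrow{X}_{q,q',o},\ \overleftarrow{X}_{q,o})=
\begin{cases}
(X^+_{q',o},\ X_{q,o})&\text{if }\Omega(q)=o,\\
(X_{q',o},\ X^+_{q,o})&\text{if }\Omega(q)<o.
\end{cases}
$$

Exactly one of the two has priority 3. The equation for $X_{q,o}$ is

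$$X_{q,o}=A_q\sqcap G_{q,o}\sqcap\mathop{\sqcap}_{s}\forall E_{s,o}^-.\overleftarrow{X}_{s,o},$$

where $s$ ranges over the omitting states with argument $q$ and $\Omega(s)\le o$. If $\Omega(q)>o$, then $G_{q,o}=\top$. Otherwise $G_{q,o}$ is given by the following table.

| Equation of $q$ | $G_{q,o}$ |
|---|---|
| $\top$, $\bot$, $A$, $\neg A$ | the same concept |
| $q'\sqcap q''$ | $\overrightarrow{X}_{q,q',o}\sqcap\overrightarrow{X}_{q,q'',o}$ |
| $q'\sqcup q''$ | $(L_q\sqcap\overrightarrow{X}_{q,q',o})\sqcup(\neg L_q\sqcap\overrightarrow{X}_{q,q'',o})$ |
| $\langle m,r\rangle q'$ | $\langle m,T_q\rangle\top\sqcap\forall T_q.\overrightarrow{X}_{q,q',o}$ |
| $[0,r]q'$ | $\forall r.\overrightarrow{X}_{q,q',o}$ |
| $[m,r]q'$, $m\ge1$ | $\bigsqcup_{k=0}^m\big(\langle k,E_{q,o}\rangle\top\sqcap[k,E_{q,o}]\bot\sqcap[k,r]\overrightarrow{X}_{q,q',o}\big)$ |

Let $\mathcal K'$ consist of the old and new role inclusions, the assertion $\top\sqsubseteq A_{q_0}$, and all assertions $A_q\sqsubseteq X_{q,o}$. It has level $\Sigma_2$. If $\mathcal K$ has no number restrictions, there are no omitting states, and neither number restrictions nor inverses are introduced. So $\mathcal K'$ belongs to the required logic.

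*From models of $\mathcal K$ to models of $\mathcal K'$.* Take $Z$, the supports and the ranks from Theorem 1. Put $x\in A_q$ iff $(x,q)\in Z$. Let $L_q$ and $T_q$ record the chosen disjuncts and successors.

For $(x,q)\in Z$ and $o\ge\Omega(q)$, call a move to $(y,q')$ *$o$-good* if $(y,q')\in Z$ and

$$\mathrm{sig}(x,q)|o\ \ge\ \mathrm{sig}(y,q')|o,\quad\text{strictly if }\Omega(q)=o .$$

All moves into the chosen support are $o$-good, and an $o$-good move is $(o+2)$-good. For an omitting state $q=[m,r]q'$ and $x\in A_q$, let $E_{q,o}(x)$ consist of those $y\in r(x)$ for which the move to $(y,q')$ is not $o$-good. Let it be empty for other $x$. These sets have at most $m$ elements, and the role inclusions hold.

From $(x,X_{q,o})$ with $x\in A_q$, Eve follows the recorded choices. At omitting states she takes $k=|E_{q,o}(x)|$ and omits $E_{q,o}(x)$. Consider the value $\mathrm{sig}(x,q)|o$ at successive positions $(x,X_{q,o})$ of a play. Forward moves are $o$-good, and backward moves reverse moves between positions of $Z$ that are not $o$-good. In both cases the value does not increase, and it strictly decreases whenever priority 3 is met. So Eve wins.

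*From models of $\mathcal K'$ to models of $\mathcal K$.* Let $\Gamma'$ be a strategy graph for the new system. It contains $(x,X_{q,o})$ iff $x\in A_q$.

Let $q=[m,r]q'$ be omitting, let $x\in A_q$, and let $o\ge\Omega(q)$. The disjunct chosen in $\Gamma'$ has $k=|E_{q,o}(x)|\le m$. Suppose that the support for its last conjunct included some $y\in E_{q,o}(x)$. Moving to $y$ and back along $E_{q,o}^-$ would then give a cycle of $\Gamma'$ through priority 3, which is impossible. So the support omits all $k$ members of $E_{q,o}(x)$, and therefore omits nothing else.

In the original game, let Eve follow $L_q$ at disjunctions, and choose $m$ of the $T_q$-successors at $\langle m,r\rangle q'$. At an omitting state, let her omit the largest of the nested sets $E_{q,o}(x)$.

Consider a resulting move from $(x,q)$ to $(y,q')$, with $x\in A_q$. For every $o\ge\Omega(q)$, it is matched by a path of $\Gamma'$ from $(x,X_{q,o})$ to $(y,X_{q',o})$. This path meets priority 3 if $\Omega(q)=o$. Taking $o=\kappa$ shows that $y\in A_{q'}$ and that Eve is never stuck.

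Finally, suppose that a play had an odd greatest recurring priority $o$. Then a tail of it would give a path of $\Gamma'$ that meets priority 3 infinitely often, which is impossible. So Eve wins from every position $(x,q_0)$. □

### 5.2 The Plonk Example

**Theorem 10** *$\mathcal K_{foo}$ has no finite rewriting of level $\Pi_2$ in $\mu\mathcal{ALCHQI}$. In particular, it has no alternation-free one.*

**Proof** By Theorem 2, it suffices to exclude a finite rewriting $\mathcal K'$ of level $\Sigma_1$. Let $Q$ be a system for $C_{\mathcal K'}$ in which every priority is 1.

In the interpretations below, every individual has a child and is either visible or latent. Every latent individual has exactly one child, and that child is visible. The fixpoint concept in $\mathcal K_{foo}$ then holds exactly at the individuals that start a path with infinitely many visits to latent individuals.

For $0\le i\le N$, take a triangle $d_i\to d_i'\to s_i\to d_i$ of visible individuals, where arrows denote $child$. For $i<N$, add a latent individual $l_i$ with $d_i\to l_i\to d_{i+1}$. With $foo\_hp$ empty, this is a model of $\mathcal K_{foo}$. Expand it to a model $\mathcal U$ of $\mathcal K'$. A strategy graph $\Gamma$ on $\mathcal U$ is acyclic.

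The *type* of the pair $(s_i,d_i)$ records:

- the roles, including inverses, that contain it;
- the nodes of $\Gamma$ on its two individuals;
- which of these nodes are joined by edges, and which by nonempty paths.

The number of types is independent of $N$. So for large $N$ there are $i<j$ whose pairs have the same type.

Put $k=|Q|+3$. Take a *central* copy of $\mathcal U$ and $2k-2$ further copies. Define pairs $(s^z,d^z)$, for $z$ modulo $2k$, as follows. Pair $0$ is $(s_j,d_j)$ in the central copy, and pair $k$ is $(s_i,d_i)$ in the central copy. Each remaining pair is $(s_i,d_i)$ in a copy of its own.

Remove every $(s^z,d^z)$ from the roles containing it, inverses included, and put $(s^z,d^{z+1})$ into those roles. Each new pair joins two different copies. So each affected individual exchanges one neighbour for a new one, related to it by the same roles. The role inclusions still hold. Redirecting the edges in the copies of $\Gamma$ accordingly gives a graph $\Gamma'$ in which the successors of each node form a support.

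We claim that $\Gamma'$ is acyclic. A cycle that avoids the central copy, or stays inside it, projects to a cycle of $\Gamma$. For any other cycle, consider an excursion from the central copy back to it.

The noncentral copies form two chains of $k-1$ copies each. An excursion that returns to a different individual must traverse one of these chains. It then crosses $k-2>|Q|$ links between noncentral copies in the same direction. Two of the crossings start in the same state, and the segment between them projects to a cycle of $\Gamma$. This is impossible.

So every excursion leads from some $(x,q)$ to some $(x,q')$. It projects to a path of $\Gamma$ between the corresponding nodes on $s_i$ or on $d_i$. By the equality of types, $\Gamma$ also has a nonempty path from $(x,q)$ to $(x,q')$. Replacing all excursions by these paths gives a cycle of $\Gamma$. This contradiction proves the claim.

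Every play following $\Gamma'$ is therefore finite and won by Eve, so the new interpretation is a model of $\mathcal K'$. But it contains the $child$-cycle

$$d^k\to l_i\to\cdots\to d^0\to\cdots\to s^0\to d^1\to\cdots\to s^{k-1}\to d^k,$$

which passes through a latent individual, while $foo\_hp$ is still empty. So it violates $\mathcal K_{foo}$. □

## 6. Discussion and Conclusion

Our results support the design of $\mu\mathcal{ALCQ}$ in (De Giacomo & Lenzerini, 1997). In that logic, the descriptive semantics can always replace an outermost layer of greatest fixpoints, and in the worst case it can replace nothing more. With both role inclusions and inverse roles, the amount of nesting in the Plonk example suffices for every TBox.

The closest earlier results are the hierarchy theorems of Bradfield (1998), Lenzi (1996) and Arnold (1999), and their extensions to particular classes of structures, such as (Pacheco, 2025). These concern equivalence over a fixed vocabulary. Theorem 7 lets the competing formula choose auxiliary unary and binary relations, count, and move backwards, and it requires agreement only on finite structures.

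Janin and Lenzi (2001) compare levels of the mu-calculus with levels of monadic quantifier alternation. In their setting the quantifiers precede a first-order formula, whereas here they precede a fixpoint formula of bounded alternation. Konev et al. (2016) study conservative rewritability between description logics without fixpoints. The choice among semantics for recursion has recently returned in schema languages for graph data, fragments of which Ahmetaj et al. (2026) relate to the alternation-free mu-calculus.

Several ingredients of our proofs come from earlier work. The models in Section 4 are built on the order underlying progress measures and universal graphs for parity games (Jurdziński, 2000; Ohlmann, 2022). Expanding a structure and then rewiring indistinguishable parts is the standard approach to lower bounds for monadic NP (e.g., Ajtai & Fagin, 1990). Lemma 6 adapts the self-reference in Arnold's proof. It is also closely related to the results of Niwiński and Walukiewicz (1998) connecting the indices of word and tree automata, and to the good-for-games automata of Henzinger and Piterman (2006). In Theorem 9, recording a positional strategy and checking the odd priorities separately is a standard technique. The additional step is the use of inverse roles to enforce omissions.

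Our lower bounds concern the preservation of models. They make no claim about the weaker requirement that a rewriting have the same subsumptions over the original symbols.

Two extensions remain open here. The first is to nominals, since our lower bounds use disjoint copies of a model and nominals forbid these. The second is to transitive roles and role chains, where one added edge may force many others.
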